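# SHARP SELECTION THRESHOLDS AND EFFICIENCY BOUNDS FOR SPARSE MIXED FREQUENCY VECTOR AUTOREGRESSIONS WITH AN UNKNOWN, RANDOMLY ORIENTED ERROR COVARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Large mixed frequency vector autoregressions (VARs) are often fitted with a pseudo-likelihood that discards the correlation between equations. We determine how much of the discarded information can be recovered when the dimension $p$ is at least proportional to the sample size $n$, and at most polynomial in it. The model is a stable Gaussian VAR(1) with known aggregation weights and a network of bounded degree. Its error covariance has eigenvalues bounded above and below, and unknown, Haar distributed eigenvectors. We show that the likelihood is locally asymptotically normal, up to moderate deviations, with an explicit effective error precision $J$. If at most $p^\alpha$ edges are weak, $0<\alpha<1$, the sharp minimax threshold for recovering the whole network is $nJ\kappa^2=2(\sqrt2+\sqrt\alpha)^2\log p$, where $\kappa$ is the signal margin. The same $J$ gives the efficiency bound for the coefficients. A spike-and-slab pseudo-posterior that still factorizes over equations comes arbitrarily close to the threshold, and to the efficiency bound in equations without weak edges. Discarding the correlations is optimal exactly when $p/n\to\infty$ or the limiting spectrum is a point mass. In the remaining cases the loss can be an arbitrarily large factor.

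*Key words and phrases:* Free Fisher information, local asymptotic normality, mixed frequencies, pseudo-likelihood, seemingly unrelated regressions, strong selection consistency.

## 1. Introduction

Macroeconomic data sets combine monthly indicators with quarterly national accounts. Analysts want to know which series lead which others, and by how much. One approach treats the unobserved monthly values as latent states (Schorfheide and Song (2015)). Another stacks the three months of each quarter into a single vector autoregression (Ghysels (2016)). Stacking triples the number of monthly equations, so the dimension soon reaches the sample size. A panel of 77 monthly and nine quarterly series over 57 years gives 240 equations and 228 observations.

Chakraborty, Khare and Michailidis (2023) analyze such a panel with spike-and-slab priors and a pseudo-likelihood that treats the errors of different series as uncorrelated. Following Ghosh, Khare and Michailidis (2021), they prove that the pseudo-posterior selects the true network when the signals are large enough, even if the errors are correlated. They also observe that ignoring the correlations costs efficiency. This leaves two questions. How much of that cost can be avoided, given that the error covariance cannot be estimated consistently? And what is the weakest network that any method can recover?

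Three lines of work bear on these questions. The first starts with Zellner (1962), who showed that feasible generalized least squares recovers the entire loss when the number of equations is fixed. High-dimensional versions assume structure, such as a sparse precision matrix, that makes the covariance estimable (Lin and Michailidis (2017); Tan, Chiong and Moon (2021)). The second gives sharp selection thresholds for a single regression or sequence model with white noise (Genovese et al. (2012); Butucea et al. (2018)). The third uses random matrix theory to find the best member of a class of shrinkage rules, for covariance estimation (Ledoit and Péché (2011)), regression weighting (Li et al. (2023)), or prediction (Lecoiu, Mukherjee and Sur (2026); Lu, Goodhill and Hu (2026)). Dicker (2016) proves optimality among all estimators for isotropic regression. To our knowledge, none of this work gives an efficiency bound or a selection threshold for a sparse system with proportionally many equations and a dense unknown covariance.

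We answer both questions for stable Gaussian VAR(1) models of bounded degree whose error covariance is well conditioned and has uniformly random eigenvectors. The answers depend on one number $J$, the average reciprocal of the Ledoit–Péché shrinkage function. Locally, the data are as informative as if the errors were white with known precision $J$. This remains true at the moderate deviation scale that governs selection. When $p/n$ has a finite positive limit and the spectrum is not degenerate, $J$ lies strictly between the precision used by the diagonal pseudo-likelihood and that of generalized least squares with known covariance. When $p/n\to\infty$, the diagonal pseudo-likelihood cannot be improved. If at most $p^\alpha$ edges are weak, $\alpha<1$, the limits can be approached by adjusting the responses once and then fitting each equation separately.

Our procedure combines score matching (Hyvärinen (2005)) with sample splitting (Lam (2016); Chernozhukov et al. (2018)). Data-driven polynomial filters appear in Lu, Goodhill and Hu (2026). The Bayesian reading of nonlinear shrinkage is discussed by Bun, Bouchaud and Potters (2017), and Semerjian (2024) studies polynomial approximations of invariant Bayes rules in matrix denoising. Here convexity yields such an approximation for the exact score. A rotation argument in the time index then handles the dependence between that score and the lagged regressors.

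Section 2 presents the model and Section 3 the adjusted pseudo-likelihood. Section 4 states the results. All proofs are in the Supplementary Material that follows it.

## 2. A Mixed Frequency VAR Model with Correlated Errors

Suppose $k_1$ monthly and $k_2$ quarterly series are observed for $n$ quarters. Put $k=k_1+k_2$ and $p=3k_1+k_2$, and let $y_t\in\mathbb R^p$ collect the observations of quarter $t$. The lag-one model of Chakraborty, Khare and Michailidis (2023) can be written as

$$y_t=Wy_{t-1}+\varepsilon_t,\qquad W=BAD',\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\Sigma),\tag{2.1}$$

where $A$ is an unknown $k\times k$ matrix and

$$B=\operatorname{diag}\{c_\theta(\theta^2,\theta,1)'\otimes I_{k_1},\,I_{k_2}\},\qquad D=\operatorname{diag}\{c_\theta(1,\theta,\theta^2)'\otimes I_{k_1},\,I_{k_2}\}.$$

The factor $c_\theta=(1+\theta^2+\theta^4)^{-1/2}$ rescales the entries of $A$ without changing its zeros. As in their theory, the dampening parameter $\theta$ is fixed and known. We take $y_0=0$.

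We use only that $B$ and $D$ are known and satisfy $B'B=D'D=I_k$. The results therefore also cover other fixed frequency ratios and the ordinary VAR with $B=D=I$.

Write $x_t=D'y_{t-1}$. Let $b_i$ be column $i$ of $B$, let $a_i'$ be row $i$ of $A$, and let $G_i$ be the support of $a_i$. Equation $i$ reads $b_i'y_t=a_i'x_t+b_i'\varepsilon_t$. The activity graph $\mathcal G(A)$ is the support of $A$.

## 3. Bayesian Inference with Adjusted Responses

### 3.1. Construction of the pseudo-likelihood

Fix a bound $s\ge1$ on the row sparsity, a degree $d\ge0$ and a number of blocks $M\ge2$. Put $t_n=n^{-1/2}\log^2n$.

1. Split the sample into $M$ consecutive stretches of length $\lfloor n/M\rfloor$. Drop any leftover dates and the first $n_0=\lceil\log^2n\rceil$ dates of each stretch. This leaves $M$ blocks of a common length $N$.

2. For each block $m$, compute a pilot estimate $\hat A_m$ from the other blocks. In each equation, find the best least squares fit with $s$ regressors, keep the coefficients exceeding $t_n$ in modulus, and refit those. Let $\hat S_m$ be the average of $(y_t-B\hat A_mx_t)(y_t-B\hat A_mx_t)'$ over the other blocks. For $t$ in block $m$, put $\hat\varepsilon_t=y_t-B\hat A_mx_t$.

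3. Among polynomials of degree at most $d$, let $\hat g$ maximize
$$\frac1{Mp}\sum_{m=1}^M\Big\{2\operatorname{tr}g(\hat S_m)-\frac1N\sum_{t\in\text{block }m}\|g(\hat S_m)\hat\varepsilon_t\|^2\Big\},\tag{3.1}$$
and let $\hat J$ be the maximum. This requires solving $d+1$ linear equations.

4. For $t$ in block $m$, define the adjusted response
$$z_t=\hat A_mx_t+\hat J^{-1}B'\hat g(\hat S_m)\hat\varepsilon_t .$$

With sums over the retained dates, the pseudo-likelihood is

$$L_{d,M}(A)=\prod_{i=1}^k\exp\Big\{-\frac{\hat J}2\sum_t(z_{ti}-a_i'x_t)^2\Big\}.\tag{3.2}$$

For $d=0$ we have $z_t=B'y_t$, so (3.2) ignores the error correlations. We call this case the *diagonal pseudo-likelihood*.

### 3.2. Prior and posterior distributions

The rows of $A$ are independent under the prior. A support $T$ with $|T|\le s$ has probability proportional to $q^{|T|}$. Its coefficients are independent $\mathcal N(0,\tau^2)$, with $\tau$ fixed. Unless stated otherwise, $q=\sqrt n\,p^{-\eta}$ for a fixed $\eta>2$.

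The pseudo-posterior $\Pi_{d,M}$ factorizes over rows. Put $V_T=\hat J\sum_tx_{t,T}x_{t,T}'$ and $u_{i,T}=\hat J\sum_tz_{ti}x_{t,T}$. Then

$$\Pi_{d,M}(G_i=T)\propto q^{|T|}\det(I+\tau^2V_T)^{-1/2}\exp\{\tfrac12u_{i,T}'(V_T+\tau^{-2}I)^{-1}u_{i,T}\}.\tag{3.3}$$

Given the support, the coefficients are normal. For fixed $s$, $d$ and $M$, the procedure takes polynomial time and uses no knowledge of $\Sigma$.

## 4. High-Dimensional Results on Selection and Estimation

All matrices may depend on $n$. The constants $K\ge3$ and $s$ are fixed.

**A1.** $p/n\to\gamma\in(0,\infty]$, $p\le n^K$ and $p/K\le k\le p$.

**A2.** $\Sigma=O\Lambda O'$. The diagonal matrix $\Lambda$ has entries in $[1/K,K]$, whose empirical distribution converges to $H$. The matrix $O$ is drawn once from Haar measure on the orthogonal group and is not observed.

**A3.** $\|W^l\|\le Ke^{-l/K}$ for all $l\ge0$. Every row and column of $A$ has at most $s$ nonzero entries.

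**A4.** For a fixed $\alpha\in(0,1)$, at most $p^\alpha$ entries of $A$ are *weak*, meaning nonzero and smaller than $2t_n$ in modulus.

The probability $\mathbb P_A$ includes the draw of $O$. Our lower bounds therefore also hold for the worst covariance with spectrum $\Lambda$. By Markov's inequality, each consistency statement holds for all $O$ outside a set of vanishing Haar measure, which may depend on $A$. Some condition on the eigenvectors is needed for a gain, because a diagonal $\Sigma$ has no correlation to exploit. Assumption A4 allows order $p$ edges in total.

Put $\sigma_p^2=\operatorname{tr}\Sigma/p$ and $\sigma^2=\int x\,dH(x)$. The stationary covariance of $x_t$, averaged over $O$, is

$$\Gamma=\sigma_p^2\sum_{l\ge0}D'W^l(W')^lD .$$

Its eigenvalues are bounded above, and are at least $\sigma_p^2$.

We next define the effective precision. Let $\gamma<\infty$ and $S=n^{-1}\sum_t\varepsilon_t\varepsilon_t'$. Let $F$ and $\nu$ be the compactly supported measures with moments

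$$\int\lambda^l\,dF=\lim p^{-1}\mathbb E\operatorname{tr}S^l,\qquad\int\lambda^l\,d\nu=\lim p^{-1}\mathbb E\operatorname{tr}(S^l\Sigma).$$

Thus $F$ is the Marchenko–Pastur law associated with $(\gamma,H)$. The density $\delta=d\nu/dF$ takes values in $[1/K,K]$ and is the shrinkage function of Ledoit and Péché (2011). Define

$$J=\int\frac{dF}{\delta}=\sup_gQ_\gamma(g),\qquad Q_\gamma(g)=2\int g\,dF-\int g^2\,d\nu,\tag{4.1}$$

where the supremum is over polynomials. The two expressions agree because $Q_\gamma(g)=\int\delta^{-1}dF-\int(g-1/\delta)^2d\nu$.

Let $J_{d,M}$ be the maximum of $Q_{\gamma M/(M-1)}$ over polynomials of degree at most $d$. In particular, $J_{0,M}=1/\sigma^2$. When $\gamma=\infty$, we define $J=J_{0,M}=1/\sigma^2$ and consider only $d=0$.

**Proposition 1.** *Under* A1 *and* A2, $\sup_{d,M}J_{d,M}=J$ *and*
$$1/\sigma^2\le J\le\int x^{-1}dH(x).$$
*Both inequalities are strict if $\gamma<\infty$ and $H$ is not a point mass. If $\gamma<1$, then*
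$$J=(1-\gamma)\int x^{-1}dH(x)+\frac{4\pi^2\gamma^2}3\int\lambda F'(\lambda)^3\,d\lambda.\tag{4.2}$$

The upper bound is the limit of $b_i'\Sigma^{-1}b_i$, the precision available when $\Sigma$ is known. Formula (4.2) has the form of a rectangular free Fisher information (Voiculescu (1993); Benaych-Georges (2009)).

We measure signal strength by the prediction loss per omitted parent, as in Shen, Pan and Zhu (2012):

$$\kappa^2(A)=\min_i\ \min_{|T|\le s,\ G_i\not\subset T}\ \min_{\operatorname{supp}(c)\subset T}\frac{(a_i-c)'\Gamma(a_i-c)}{|G_i\setminus T|}.$$

For $r>0$, let $\mathcal A_n(\alpha,r)$ be the set of $A$ satisfying A3, A4 and $\kappa^2(A)\ge2r\log p/n$.

**Theorem 1** (Sharp Threshold for Strong Selection Consistency)**.** *Assume* A1 *and* A2, *and put $r_\alpha=(\sqrt2+\sqrt\alpha)^2$.*

*(a) If $rJ<r_\alpha$, then every sequence of estimators $\hat{\mathcal G}$, even one that uses $\Lambda$, satisfies*
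$$\inf_{A\in\mathcal A_n(\alpha,r)}\mathbb P_A\{\hat{\mathcal G}=\mathcal G(A)\}\to0.$$

*(b) If $rJ_{d,M}>r_\alpha$ and $2<\eta<(\sqrt{rJ_{d,M}}-\sqrt\alpha)^2$, then $\Pi_{d,M}\{\mathcal G(A)\}\to1$ in $\mathbb P_A$-probability, uniformly over $\mathcal A_n(\alpha,r)$. Such $d$, $M$ and $\eta$ exist whenever $rJ>r_\alpha$.*

*(c) If $rJ_{d,M}<r_\alpha$, there is a sequence $A\in\mathcal A_n(\alpha,r)$ along which $\Pi_{d,M}\{\mathcal G(A)\}\to0$ in probability, for every choice of $q$.*

**Theorem 2** (Efficiency Bound and Coverage)**.** *Assume* A1–A3. *Consider a row $i$ whose support $G=G_i$ has a fixed positive size, and suppose $\Gamma_{GG}\to\Gamma_0$. For $h\in\mathbb R^G$, put $A_h=A+n^{-1/2}e_ih'$.*

*(a) For every sequence of estimators $\hat a$ and every loss $\mathcal L\ge0$ with closed, convex, symmetric sublevel sets,*
$$\lim_{R\to\infty}\liminf_n\sup_{\|h\|\le R}\mathbb E_{A_h}\mathcal L\{\sqrt n(\hat a-a_{i,G})-h\}\ge\mathbb E\,\mathcal L\{\mathcal N(0,(J\Gamma_0)^{-1})\}.$$

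*(b) Suppose also that* A4 *holds and that row $i$ has no weak entry. Let $\hat a$ be its pseudo-posterior mean given its most probable support. Then $\hat a$ has support $G$ with probability tending to one, and*
$$\sqrt n(\hat a_G-a_{i,G})\Rightarrow\mathcal N(0,(J_{d,M}\Gamma_0)^{-1}).$$
*The total variation distance between the pseudo-posterior of $a_i$ and the law $\mathcal N(\hat a_G,(nJ_{d,M}\Gamma_0)^{-1})$ on $\mathbb R^G$ tends to zero in probability. Hence equal-tailed credible intervals for these coefficients have asymptotically exact coverage under $\mathbb P_A$.*

Taking $d=0$ and using Proposition 1 gives the cost of ignoring the correlations.

**Corollary 1.** *In the settings of Theorems 1 and 2, the threshold for $\kappa^2$ and the asymptotic variance of the diagonal pseudo-posterior both equal $\sigma^2J$ times their optimal values. This factor is one if and only if $\gamma=\infty$ or $H$ is a point mass. For $\gamma<1$ it is at least $(1-\gamma)\int x\,dH\int x^{-1}dH$, which is unbounded as $H$ and $K$ vary.*

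Both lower bounds come from an expansion of the exact likelihood. We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$.

**Theorem 3** (Local Asymptotic Normality up to Moderate Deviations)**.** *Assume* A1–A3. *Let $\ell_i(h)$ be the log-likelihood ratio of $A+n^{-1/2}e_ih'$ against $A$, with $O$ integrated out. For any $\epsilon,K_1>0$, there are numbers $J_*=J_{*,n}$ and random vectors $\xi_1,\dots,\xi_k\in\mathbb R^k$ such that, for large $n$, $|J_*-J|\le\epsilon$ and the following hold.*

*(a) Any fixed number of entries $\xi_{ij}$ can be coupled, within $n^{-1/8}$ w.o.p., to centered normal variables with covariances $J_*1\{i=i'\}\Gamma_{jj'}$.*

*(b) For each $h$ with at most $s$ nonzero entries, the remainder $R_i(h)=\ell_i(h)-h'\xi_i+\frac12J_*h'\Gamma h$ satisfies*
$$\mathbb P_A(|R_i(h)|>\epsilon)\le\epsilon\quad\text{if }\|h\|^2\le K_1,$$
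$$\mathbb P_A(|R_i(h)|>\epsilon\log p)\le p^{-2}\quad\text{if }\|h\|^2\le K_1\log p.$$

*The bounds are uniform in $A$, $h$ and the indices.*

**Remark 1.** The pseudo-likelihood of Chakraborty, Khare and Michailidis (2023) keeps a $3\times3$ covariance block for each monthly series. Under A2, all these blocks equal $\sigma_p^2I+O(n^{-1/3})$ w.o.p. If the true blocks are plugged in, the resulting score and information satisfy (S.8) below with $d=0$. Our conclusions for $d=0$ then apply. We do not analyze the version that integrates the blocks against inverse-Wishart priors.

## Supplementary Material

### S1. Notation and standard estimates

Write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\epsilon V$ w.o.p. for every $\epsilon>0$. All bounds are uniform in $A$ and the indices, so they hold simultaneously over polynomially many indices. The letters $C$ and $c$ denote positive constants.

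Let $Y$, $X$ and $E$ have rows $y_t'$, $x_t'$ and $\varepsilon_t'$. Let $X_m$ and $E_m$ be their parts in block $m$, and put $\Omega=\Sigma^{-1}$. With $L$ the lower shift matrix and $\Xi$ a standard normal matrix,
$$X=\sum_{l\ge1}L^lE(W')^{l-1}D,\qquad E=\Xi\Lambda^{1/2}O'.$$
Hence $\|E\|+\|X\|\le C\sqrt p$ w.o.p. We use four further facts.

**(F1)** Given $O$, for fixed unit vectors $u,v$, the forms $u'E'Ev$, $u'E'Xv$ and $u'X'Xv$ are w.o.p. within $\sqrt n\log n$ of their means. The second has mean zero. The same holds on each block. This is the Hanson–Wright inequality (Rudelson and Vershynin (2013)), since $Eu$ and $Xv$ are bounded linear images of $\Xi$.

**(F2)** A function on $SO(N)$ that is 1-Lipschitz in Frobenius norm is within $O_\prec(N^{-1/2})$ of its Haar mean (Meckes (2019, Chap. 5)). Thus, if a symmetric $p\times p$ matrix $R$ has a conjugation invariant law and $\|R\|\le C$ w.o.p., then
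$$u'Rv=u'v\operatorname{tr}R/p+O_\prec(p^{-1/2}).$$
With (F1), this gives $X'X/n=\Gamma+O_\prec(n^{-1/2})$ entrywise, and likewise for $X_m'X_m/N$.

**(F3)** Let $\gamma<\infty$. Consider a fixed product of $\Sigma$, $\Omega$ and matrices $n^{-1}\sum_{t\in I}\varepsilon_t\varepsilon_t'$, for deterministic sets $I$. Its trace divided by $p$ is within $O(n^{-1/2})$ of its mean in every $L^a$ norm. This follows from the Gaussian Poincaré inequality and hypercontractivity (Janson (1997)). By Wick's formula, $p^{-1}\mathbb E\operatorname{tr}(S^l\Sigma^j)$ converges to a polynomial in $\gamma$. The law $F$ has a continuous density on $(0,\infty)$ (Silverstein and Choi (1995)).

**(F4)** In statements about $O$ and the retained data, the blocks may be treated as independent and identically distributed given $O$. To see this, restart the process at zero at the beginning of each stretch. After $n_0$ steps the conditional mean of the state differs by $W^{n_0}y$, where $y$ is the state that was reset, and the conditional covariance is the same. The Kullback–Leibler divergence between the two laws of the retained data is therefore at most $Cpe^{-2n_0/K}$. This is smaller than every power of $1/n$.

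Let $f$ be the density of $E$ with $O$ integrated out. It is invariant under left and right multiplication by orthogonal matrices. The map from observations to innovations has unit Jacobian, so the likelihood of $A$ is $f(Y-XA'B')$. The exact score is

$$\Psi=-\nabla\log f(E)=E\bar\Omega,\qquad\bar\Omega=\mathbb E(\Omega\mid E).\tag{S.1}$$

Let $S_m$ be the average of $\varepsilon_t\varepsilon_t'$ over the blocks other than $m$. For a polynomial $g$, let $\Psi^g$ equal $E_mg(S_m)$ on block $m$ and zero on the dropped rows.

Let $g_*$ maximize $p^{-1}\mathbb E\{2\operatorname{tr}g(S_1)-\operatorname{tr}(g(S_1)^2\Sigma)\}$ over polynomials of degree at most $d$, with maximum $J_*$. The first-order condition gives the first two equalities below, and the third defines $\xi_i$:

$$J_*=p^{-1}\mathbb E\operatorname{tr}g_*(S_1)=p^{-1}\mathbb E\operatorname{tr}\{g_*(S_1)^2\Sigma\},\qquad\xi_i=n^{-1/2}X'\Psi^{g_*}b_i.\tag{S.2}$$

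The limiting moment matrix is nonsingular, because $\nu$ has infinite support. Thus the coefficients of $g_*$ converge, and $J_*\to J_{d,M}$.

### S2. Approximation of the exact score

**Lemma S1.** *We have $J_{d,M}\le J$. For each $\epsilon>0$, there are $d$ and $M$ such that $J_{d,M}\ge J-\epsilon$ and $\|(\Psi-\Psi^{g_*})b_i\|^2\le\epsilon n$ w.o.p.*

*Proof. Step 1: monotonicity.* Up to an additive constant, $\log f(E)$ equals
$$\Phi(S)=\log\int\exp\{-\tfrac n2\operatorname{tr}(O\Lambda^{-1}O'S)\}\,dO.$$
This function is convex and conjugation invariant, and $\nabla\Phi(S)=-n\bar\Omega/2$. By invariance, $\bar\Omega$ commutes with every orthogonal matrix that commutes with $S$. Hence $\bar\Omega=\psi(S)$ for a random function $\psi$ with values in $[1/K,K]$.

Let $\tilde S$ be obtained from $S$ by exchanging two eigenvalues $\lambda$ and $\lambda'$. Convexity gives $\langle\nabla\Phi(S)-\nabla\Phi(\tilde S),S-\tilde S\rangle\ge0$, that is,
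$$\{\psi(\lambda)-\psi(\lambda')\}(\lambda-\lambda')\le0.$$
So $\psi$ is nonincreasing on the spectrum. We extend it monotonically to $[0,\infty)$.

*Step 2: the case $\gamma=\infty$.* By Step 1, the rows of $\Psi$ lie in the row space of $E$. Since $E\Omega E'=\Xi\Xi'$,
$$\Psi=\Psi E'(EE')^{-1}E=\mathbb E(\Xi\Xi'\mid E)(EE')^{-1}E.$$
Outside an event of exponentially small probability, $\|\Xi\Xi'/p-I\|$ and $\|EE'/p-\sigma_p^2I\|$ are at most $C\sqrt{n/p}$. Both norms have bounded moments. The Jensen and Markov inequalities then give $\mathbb E(\Xi\Xi'/p\mid E)=I+o(1)$ in operator norm, w.o.p. Therefore $\|\Psi b_i-Eb_i/\sigma_p^2\|=o(\sqrt n)$ w.o.p. The dropped rows of $Eb_i$ have norm $O_\prec(1)$, so the lemma holds with $d=0$. From now on, $\gamma<\infty$.

*Step 3: a deterministic polynomial.* Let $\mu_n$ put mass $\lambda/p$ at each eigenvalue $\lambda$ of $S$. For any function $\varphi$,
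$$\|\Psi-E\varphi(S)\|_F^2=np\int(\psi-\varphi)^2d\mu_n.$$
W.o.p., $\mu_n$ is supported in a fixed interval. By (F3), any finitely many of its moments are w.o.p. within any fixed tolerance of those of $\lambda F(d\lambda)$, which has no atoms. The interval therefore has a fixed finite partition into subintervals of $\mu_n$-mass at most $\epsilon$, w.o.p.

Let $\tilde\psi$ interpolate $\psi$ linearly between the partition points. The oscillations of $\psi$ on the subintervals sum to at most $K$, so $\int(\psi-\tilde\psi)^2d\mu_n\le K^2\epsilon$. All possible $\tilde\psi$ share a Lipschitz constant. Each is therefore uniformly within $\sqrt\epsilon$ of a polynomial of some fixed degree $d_0$. Hence the $L^2(\mu_n)$ projection of $\psi$ on polynomials of degree at most $d_0$ has squared error at most $C\epsilon$.

The normal equations of this projection involve only the moments of $\mu_n$ and
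$$\int\lambda^l\psi\,d\mu_n=\mathbb E\{p^{-1}\operatorname{tr}(\Omega S^{l+1})\mid E\}.$$
By (F3) and Jensen's inequality, these are w.o.p. within any fixed tolerance of constants. The limiting moment matrix is nonsingular. So a *nonrandom* polynomial $\varphi$ satisfies

$$\|\Psi-E\varphi(S)\|_F^2\le C\epsilon np\quad\text{w.o.p.},\tag{S.3}$$

with $C$ independent of $\epsilon$. The bound also holds in expectation, since the left side divided by $np$ has bounded moments.

*Step 4: the limiting information.* Put $\mathcal I_n=\mathbb E\|\Psi\|_F^2/(np)$ and $S_-=S-\varepsilon_1\varepsilon_1'/n$. For any polynomial $g$,
$$\mathbb E\{\varepsilon_1'\bar\Omega g(S_-)\varepsilon_1\}=\mathbb E\{\varepsilon_1'\Omega g(S_-)\varepsilon_1\}=\mathbb E\operatorname{tr}g(S_-).$$
The rows of $E$ are exchangeable, so

$$p^{-1}\mathbb E\|\bar\Omega\varepsilon_1-g(S_-)\varepsilon_1\|^2=\mathcal I_n-Q_\gamma(g)+o(1).\tag{S.4}$$

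This gives $\liminf\mathcal I_n\ge J$.

For the reverse inequality, expand $\varphi(S)\varepsilon_1$ as a linear combination of the vectors $S_-^l\varepsilon_1$. The coefficients are polynomials in the variables $\varepsilon_1'S_-^j\varepsilon_1/n$, which converge to $\gamma\int\lambda^jd\nu$ in every $L^a$ norm. Thus $\varphi(S)\varepsilon_1=g(S_-)\varepsilon_1+o(\sqrt p)$ in $L^2$ for a nonrandom polynomial $g$. By (S.3) and (S.4), $\limsup\mathcal I_n\le Q_\gamma(g)+C\epsilon\le J+C\epsilon$. Hence $\mathcal I_n\to J$.

*Step 5: blocks.* The calculation behind (S.4) also gives
$$(np)^{-1}\mathbb E\|\Psi-\Psi^{g_*}\|_F^2\to J-J_{d,M},$$
so $J_{d,M}\le J$. For fixed $g$, $Q_\gamma(g)$ is continuous in $\gamma$. We can therefore choose $d$ and then $M$ with $J_{d,M}\ge J-\epsilon$.

With this choice, $\|E\varphi(S)-\Psi^{g_*}\|_F^2/(np)$ has mean at most $C\epsilon$, and it concentrates by (F3). Together with (S.3), this yields $\|\Psi-\Psi^{g_*}\|_F^2\le C\epsilon np$ w.o.p. Apply (F2) to $(\Psi-\Psi^{g_*})'(\Psi-\Psi^{g_*})/n$ and rescale $\epsilon$. ∎

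*Proof of Proposition 1.* Lemma S1 gives the first assertion. For $\gamma=\infty$ the inequalities follow from Jensen's inequality, so let $\gamma<\infty$.

Since $\int\delta\,dF=\sigma^2$, we have $J\ge1/\sigma^2$, with equality only if $\delta$ is constant. In that case $\int x^2dH=\int\lambda\,d\nu=\sigma^2\int\lambda\,dF=\sigma^4$, and $H$ is a point mass.

For the upper bound, note that
$$p^{-1}\mathbb E\|\Sigma^{1/2}\{g(S)-\Omega\}\|_F^2\to\int x^{-1}dH-Q_\gamma(g).$$
Moreover, $\|S\Omega-\Omega S\|_F\le2\|S\|\,\|g(S)-\Omega\|_F$. Given $O$, the commutator is an average of $n$ independent centered matrices, so
$$p^{-1}\mathbb E\|S\Omega-\Omega S\|_F^2\to2\gamma\Big(\sigma^2\int x^{-1}dH-1\Big).$$
This limit is positive unless $H$ is a point mass, which gives strictness.

Finally, let $\gamma<1$, and let $\mathsf m(z)=\int(\lambda-z)^{-1}dF(\lambda)$. This function extends continuously to the real line, where $\operatorname{Im}\mathsf m=\pi F'$. Ledoit and Péché (2011) show that $1/\delta(\lambda)=|1-\gamma-\gamma\lambda\mathsf m(\lambda)|^2/\lambda$. Both $\mathsf m^2$ and $z\mathsf m^3$ are analytic in the upper half-plane and are $O(|z|^{-2})$, so their integrals over the real line vanish. Taking imaginary parts gives
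$$\int\operatorname{Re}\mathsf m\,dF=0,\qquad\int\lambda(\operatorname{Re}\mathsf m)^2dF=\frac{\pi^2}3\int\lambda F'(\lambda)^3d\lambda.$$
Expand the square in $1/\delta$ and use the inverse Wishart identity $\int\lambda^{-1}dF=(1-\gamma)^{-1}\int x^{-1}dH$. This gives (4.2). ∎

### S3. Normal approximation with lagged regressors

Each row of $\Psi$ or $\Psi^g$ depends on past and future innovations, so $X'\Psi b_i$ is not a martingale sum. The next lemma restores a martingale structure.

**Lemma S2.** *Let $r_1,\dots,r_e\in\mathbb R^n$, with $e$ fixed, be functions of $E$ that vanish on the dropped rows and have norm $O(\sqrt n)$ w.o.p. Suppose that replacing each $E_m$ by $U_mE_m$, with $U_m$ orthogonal, replaces the block $r_{a,m}$ by $U_mr_{a,m}$. Let $v_1,\dots,v_e\in\mathbb R^k$ be deterministic unit vectors. Then there is a coupling under which*
$$n^{-1/2}v_a'X'r_a=\zeta_a+O(n^{-1/7})\quad\text{w.o.p.}$$
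*Here $\zeta$ is $\mathcal N(0,\Upsilon)$ given $\Upsilon$, where $\Upsilon_{ab}=(r_a'r_b/n)\,v_a'\Gamma v_b$. Only the stability part of* A3 *is needed.*

*Proof.* Put $w_{al}=(W')^{l-1}Dv_a$. Each $r_{a,m}$ is spherically distributed, so its entries are $O_\prec(1)$. Lags beyond $n_0$ are negligible. After their removal, innovations preceding a block affect only its first $n_0$ rows. Hence

$$v_a'X'r_a=\sum_m\sum_{l=1}^{n_0}(L^lE_mw_{al})'r_{a,m}+O_\prec(1).\tag{S.5}$$

Replace $E_m$ by $U_mE_m$ with independent Haar matrices $U_m$. This preserves the law. Condition on $O$ and the original $E$.

Choose an $N\times e(n_0+1)$ matrix $P_m$ with orthonormal columns whose range contains all $r_{a,m}$ and $E_mw_{al}$. Realize $U_mP_m$ as $Z_m(Z_m'Z_m)^{-1/2}$ with $Z_m$ standard normal. For $0\le l,l'\le n_0$, the Hanson–Wright inequality gives

$$\|N^{-1}(L^lZ_m)'L^{l'}Z_m-1\{l=l'\}I\|\prec n^{-1/2}.\tag{S.6}$$

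Consequently, $(L^lU_mP_m)'U_mP_m=N^{-1}(L^lZ_m)'Z_m+O_\prec(n^{-1})$ for $l\ge1$. Up to $O_\prec(1)$, the sum in (S.5) therefore equals
$$\mathcal M_a=\sum_m\tilde x_{a,m}'\,\frac{Z_mP_m'r_{a,m}}{\sqrt N},\qquad\tilde x_{a,m}=\sum_{l=1}^{n_0}\frac{L^lZ_mP_m'E_mw_{al}}{\sqrt N}.$$

Reveal the rows of $Z_1,\dots,Z_M$ in order. The entries of $\tilde x_{a,m}$ are predictable, so $\mathcal M$ is a vector martingale with conditionally normal increments. By (S.6), (F1) and (F2),
$$\tilde x_{a,m}'\tilde x_{b,m}=\sum_lw_{al}'E_m'E_mw_{bl}+O_\prec(\sqrt n)=Nv_a'\Gamma v_b+O_\prec(\sqrt n).$$
The total predictable covariance of $\mathcal M$ is thus $n\Upsilon+O_\prec(\sqrt n)$.

Stop the martingale just before its predictable covariance would cease to be dominated by $n(\Upsilon+n^{-1/3}I)$. Add one conditionally normal increment that brings the covariance to exactly this matrix. By the exponential martingale for the characteristic function, the result is exactly normal with this covariance. W.o.p. no stopping occurs and the added increment is $O_\prec(n^{1/3})$. Divide by $\sqrt n$ and split off an $\mathcal N(0,n^{-1/3}I)$ summand to obtain $\zeta$. ∎

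The vectors $\Psi^{g_*}b_i$ satisfy the hypotheses. By (F2), (F3) and (S.2), their inner products divided by $n$ equal $J_*1\{i=i'\}+O_\prec(n^{-1/2})$. For $d=0$, use (F1) in place of (F3). Replacing $\Upsilon$ by its deterministic approximation changes $\Upsilon^{1/2}$ by $O_\prec(n^{-1/4})$. This proves Theorem 3(a), for every $d$ and $M$.

### S4. The effect of estimated residuals

Given matrices $\Delta_m$, let $\hat E_m$ and $\hat S_m$ be computed as in Section 3.1 from the coefficients $A+\Delta_m$. Thus $\hat E_m=E_m-X_m\Delta_m'B'$.

**Lemma S3.** *Suppose that either*

*(i)* A4 *holds and $\Delta_m=\hat A_m-A$, or*

*(ii) $\Delta_m=n^{-1/2}e_{i_0}h'$ for a deterministic $h$ with $\|h\|^2\le K_1\log p$.*

*Let $g$ be a deterministic polynomial of degree at most $d$ with bounded coefficients, and put $\omega=p^{-1}\mathbb E\operatorname{tr}g(S_1)$. Then, entrywise and w.o.p.,*

$$\sum_mB'g(\hat S_m)\hat E_m'X_m=B'(\Psi^g)'X-\omega\sum_m\Delta_mX_m'X_m+O(n^{1/2-c}).\tag{S.7}$$

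*Proof.* We first describe the pilot. By (F1), (F2) and the least squares basic inequality, every best-subset fit has error $O(n^{-1/2}\log n)$ w.o.p. Thresholding therefore keeps only true edges, and keeps all edges that are not weak. After refitting, $\Delta_m$ is supported on $\mathcal G(A)$ and has entries $O(t_n)$. The degrees are bounded, so $\|\Delta_m\|\prec n^{-1/2}$. This bound also holds in case (ii).

For constant $g$, (S.7) is exact, so we may assume $\gamma<\infty$. Then $\|g(\hat S_m)-g(S_m)\|\prec n^{-1/2}$. Block $m$ contributes to entry $(i,j)$ of the remainder the amount
$$b_i'\{g(\hat S_m)-g(S_m)\}E_m'X_me_j-b_i'\{g(\hat S_m)-\omega I\}B\Delta_mX_m'X_me_j.$$
Use (F4), and condition on $O$ and the other blocks. By (F1), this amount equals $-Nu'\Delta_mv+O_\prec(1)$, where
$$u=B'\{g(S_m)-\omega I\}b_i,\qquad v=\mathbb E(X_m'X_m/N\mid O)\,e_j.$$
Both vectors have bounded norm w.o.p., and $\|u\|_\infty\prec n^{-1/2}$ by (F2) and (F3). It remains to prove that $u'\Delta_mv=O(n^{-1/2-c})$ w.o.p. In case (ii) this is immediate.

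In case (i), put $n'=(M-1)N$. Let $\Delta^0$ be the matrix supported on $\mathcal G(A)$ whose row $a$ on $G_a$ is
$$\frac1{n'}\,\Gamma_{G_aG_a}^{-1}\sum_{m'\ne m}X_{m',G_a}'E_{m'}b_a.$$
In a row without weak entries, the pilot is the least squares fit on the true support. Such a row of $\Delta_m$ differs from that of $\Delta^0$ by $O_\prec(n^{-1})$. There are at most $p^\alpha$ other rows, and each differs by $O_\prec(n^{-1/2})$. Using the degree bound,
$$u'(\Delta_m-\Delta^0)v\prec n^{-1}+p^{\alpha/2}\|u\|_\infty n^{-1/2}\prec n^{-1+\alpha/2}.$$

Next, $n'u'\Delta^0v=\sum_{m'\ne m}\operatorname{tr}(RX_{m'}'E_{m'}B)$, where row $a$ of $R$ equals $u_av_{G_a}'\Gamma_{G_aG_a}^{-1}$ on $G_a$ and is zero elsewhere. Column sparsity gives $\|R\|_F\le C\|u\|_\infty\|v\|\prec n^{-1/2}$.

Replace $E_{m'}$ by $UE_{m'}$, with $U$ Haar distributed on $SO(N)$. This preserves the law and leaves $R$ unchanged. The regressor matrix becomes
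$$X^0+\sum_lL^lUE_{m'}(W')^{l-1}D,$$
where $X^0$ is the contribution of the initial state of the block and has norm $O(\sqrt n)$ w.o.p. As a function of $U$, the trace has mean zero, because $\mathbb EU=0$ and $\mathbb E\,U'L^lU=(\operatorname{tr}L^l/N)I=0$. Its Lipschitz constant is at most $Cn\|R\|_F$. By (F2), the trace is $O_\prec(1)$. Hence $u'\Delta^0v\prec n^{-1}$, and the claim follows since $\alpha<1$. ∎

Assume A4. The pilot bounds and (F3) show that the coefficients of criterion (3.1) are within $O_\prec(n^{-1/2})$ of those of the criterion defining $g_*$. When $\gamma=\infty$, this follows instead from $\|X_m\Delta_m'\|_F^2\prec p$ and the concentration of $\|E_m\|_F^2$. Thus $\hat g-g_*$ and $\hat J-J_*$ are $O_\prec(n^{-1/2})$.

Apply Lemma S3 to each monomial. The entries of the first two terms on the right of (S.7) are $O_\prec(\sqrt n)$, by Lemma S2 and the pilot bounds. The definition of $z_t$ now gives, entrywise and w.o.p.,

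$$\frac{\hat J}{\sqrt n}\sum_t(z_{ti}-a_i'x_t)x_t=\xi_i+O(n^{-c}),\qquad\frac{\hat J}n\sum_tx_tx_t'=J_*\Gamma+O(n^{-c}).\tag{S.8}$$

### S5. Proof of Theorem 3(b)

Choose $d$ and $M$ from Lemma S1 with a small tolerance $\epsilon'<\epsilon$. For $u\in[0,1]$, put
$$A(u)=A+un^{-1/2}e_ih',\qquad E(u)=E-un^{-1/2}Xhb_i'.$$
Then $E(u)$ is the innovation matrix under $A(u)$. Since $\|A(u)-A\|\to0$, these models are uniformly stable, with a larger constant $K$. By (S.1),
$$\ell_i(h)=\int_0^1n^{-1/2}h'X'\Psi(E(u))b_i\,du.$$

Lemma S3(ii) gives
$$n^{-1/2}h'X'\Psi^{g_*}(E(u))b_i=h'\xi_i-uJ_*h'\Gamma h+O(n^{-c})\quad\text{w.o.p.}$$
The error is a polynomial of bounded degree in $u$, so interpolation makes the bound uniform on $[0,1]$. It therefore suffices to bound $\int_0^1|\mathcal R(u)|\,du$, where
$$\mathcal R(u)=n^{-1/2}h'X'(\Psi-\Psi^{g_*})(E(u))\,b_i.$$

First work under $\mathbb P_{A(u)}$. The vector $\Psi b_i$ is spherically distributed with norm $O(\sqrt n)$ w.o.p., so the dropped rows contribute $O_\prec(n^{-1/2})$ to $\mathcal R(u)$. Lemmas S1 and S2 apply to the retained rows. For all $x\ge0$ and every $a$,
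$$\mathbb P_{A(u)}(|\mathcal R(u)|>x+n^{-1/8})\le2\exp\Big(-\frac{x^2}{C\epsilon'\|h\|^2}\Big)+O(n^{-a}).$$

We next change measure. Given $O$, the ratio $d\mathbb P_A/d\mathbb P_{A(u)}$ equals $\exp(\mathcal M-\langle\mathcal M\rangle/2)$. Here $\mathcal M$ is a martingale under $\mathbb P_{A(u)}$ with conditionally normal increments, and $\langle\mathcal M\rangle=u^2b_i'\Omega b_i\|Xh\|^2/n$. We have $\langle\mathcal M\rangle\le C\|h\|^2$ w.o.p. under $\mathbb P_A$. On that event, the squared ratio is at most $e^{C\|h\|^2}\exp(2\mathcal M-2\langle\mathcal M\rangle)$, and the last factor has mean one. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\mathbb P_A(\mathcal E)\le e^{C\|h\|^2}\mathbb P_{A(u)}(\mathcal E)^{1/2}+O(n^{-a}).$$

On an event $\mathcal E_0$ of overwhelming probability, $\sup_u|\mathcal R(u)|$ is bounded by a power of $n$. Integrating the tail bound gives
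$$\mathbb E_A\big[(|\mathcal R(u)|-x-n^{-1/8})_+;\mathcal E_0\big]\le C\sqrt{\epsilon'}\,\|h\|\exp\Big(C\|h\|^2-\frac{x^2}{C\epsilon'\|h\|^2}\Big)+O(n^{-a}),$$
with $C$ independent of $\epsilon'$. Integrate over $u$ and apply Markov's inequality. Take $x=0$ when $\|h\|^2\le K_1$, and $x=(\epsilon/2)\log p$ when $\|h\|^2\le K_1\log p$. Both claims follow once $\epsilon'$ is small enough in terms of $\epsilon$ and $K_1$. ∎

### S6. Proof of Theorem 1

**Part (b).** Put $\rho=rJ_*$, and choose $\beta\in(\alpha,1)$ such that $\sqrt\rho\ge\sqrt\eta+\sqrt\beta$ for large $n$. By Theorem 3(a), $\max_{ij}|\xi_{ij}|\le C\sqrt{\log p}$ with probability tending to one. We work on this event and on the event (S.8).

*Step 1: posterior ratios.* Fix a row $i$ and write $G=G_i$. For a set $T$, define
$$\mathcal Q(T)=\max\big\{u'\xi_i-\tfrac12J_*u'\Gamma u:\ u=\sqrt n(a-a_i),\ \operatorname{supp}(a)\subset T\big\}.$$
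Define $\hat{\mathcal Q}(T)$ in the same way from the left sides of (S.8). The slab density is bounded above, and is bounded below near $a_{i,G}$. Gaussian integration therefore gives

$$\frac{\Pi_{d,M}(G_i=T)}{\Pi_{d,M}(G_i=G)}\le Cp^{-\eta(|T|-|G|)}\exp\{\hat{\mathcal Q}(T)-\hat{\mathcal Q}(G)\}.\tag{S.9}$$

Since the posterior factorizes, it suffices to show that these ratios, summed over all $i$ and $T\ne G_i$, tend to zero.

We have $\hat{\mathcal Q}(G)\ge0$, and the objective is at most $C\sqrt{\log p}\,\|u\|-c\|u\|^2$. If the maximizer for $T$ has $\|u\|^2>C_1\log p$, with $C_1$ large, then (S.9) is at most $p^{-s-2}$. These sets contribute $o(1)$ in total, and we discard them. They include every $T$ that omits an edge that is not weak. For the remaining sets, $\|u\|^2\le C_1\log p$ and the two objectives differ by $o(1)$.

*Step 2: near and far regressors.* For a small $\epsilon>0$, link $j$ and $j'$ if $|\Gamma_{jj'}|>\epsilon$. Each index has at most $C/\epsilon^2$ links. Let $T_1$ consist of the elements of $T$ that belong to $G$ or are joined to $G$ by a path of links within $T\cup G$. Put $T_2=T\setminus T_1$. In each row, the number of possible sets $T_1$ is bounded by a constant depending on $\epsilon$.

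For a set $V$, put $\zeta_V=(J_*\Gamma_{VV})^{-1/2}\xi_{i,V}$. No link joins $T_2$ to $G\cup T_1$, so the cross term in the objective is at most $C\epsilon\log p$. Hence
$$\hat{\mathcal Q}(T)\le\mathcal Q(T_1)+\tfrac12\|\zeta_{T_2}\|^2+C\epsilon\log p.$$
The sum of the remaining ratios is therefore at most $Cp^{C\epsilon}\sum_i(U_i+V_i+U_iV_i)$, where
$$U_i=\sum_{T_1\ne G}p^{-\eta(|T_1|-|G|)}e^{\mathcal Q(T_1)-\mathcal Q(G)},\qquad V_i=\sum_{1\le|T_2|\le s}p^{-\eta|T_2|}e^{\|\zeta_{T_2}\|^2/2}.$$

By Theorem 3(a), for sets $V$ of bounded size and fixed $t>0$,

$$\mathbb P(\|\zeta_V\|^2>2t\log p)\le p^{-t+o(1)},\qquad\mathbb E\big[e^{\|\zeta_V\|^2/2};\|\zeta_V\|^2\le2t\log p\big]\le p^{o(1)}.\tag{S.10}$$

It follows that $\sum_iV_i\le p^{2-\eta+o(1)}$ with probability tending to one.

*Step 3: the near terms.* Let $j=|G\setminus T_1|$, $j'=|T_1\setminus G|$ and $V=G\cup T_1$. Put
$$\mu=\frac{\sqrt n(J_*\Gamma_{VV})^{1/2}a_{i,V}}{\sqrt{2\log p}},\qquad w=\mu+\frac{\zeta_V}{\sqrt{2\log p}},\qquad x=\|w-\mu\|.$$
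Let $P$ and $P_1$ be the orthogonal projections on the images of $\mathbb R^G$ and $\mathbb R^{T_1}$ under $\Gamma_{VV}^{1/2}$. The term of $U_i$ indexed by $T_1$ equals $p^{-\chi}$, where
$$\chi=w'(P-P_1)w-\eta(j-j').$$
We have $P\mu=\mu$, and the margin condition gives $\|(I-P_1)\mu\|\ge\sqrt{j\rho}$.

If $j=0$, then $j'\ge1$ and $\chi\ge\eta-x^2$. By (S.10), these terms sum over all rows to at most $p^{1-\eta+o(1)}$, with probability tending to one.

Terms with $j\ge1$ occur in at most $p^\alpha$ rows. By (S.10), all of them have $x\le\sqrt\beta$ with probability tending to one. In that case,
$$(\sqrt{j\rho}-x)^2\ge j\{\eta+2\sqrt\eta(\sqrt\beta-x)\}.$$
If $j'=0$, then $P-P_1$ is a projection, and so
$$\chi\ge(\sqrt{j\rho}-x)^2-j\eta\ge2\sqrt\eta(\sqrt\beta-x)\ge\beta-x^2.$$
If $j'\ge1$, then
$$w'(P-P_1)w=\|(I-P_1)w\|^2-\|(I-P)w\|^2\ge j\eta-x^2,$$
and again $\chi\ge\beta-x^2$. By (S.10), these terms sum to at most $p^{\alpha-\beta+o(1)}$, with probability tending to one.

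The exponents $2-\eta$, $1-\eta$ and $\alpha-\beta$ are negative and do not depend on $\epsilon$. Taking $\epsilon$ small proves the convergence. The last sentence of (b) follows from Proposition 1.

**Matchings.** For the two converses, let $\mathcal G$ be a set of at most $p^\alpha$ entries, no two in the same row or column. Let $A$ equal $\{2r\log p/(n\sigma_p^2)\}^{1/2}$ on $\mathcal G$ and zero elsewhere. Since $\Gamma\succeq\sigma_p^2I$, we have $A\in\mathcal A_n(\alpha,r)$ for large $n$. Also, $\|\Gamma-\sigma_p^2I\|=O(\log p/n)$. Put
$$\bar\xi_{ij}=\xi_{ij}/(2J_*\sigma_p^2\log p)^{1/2}.$$

*Claim.* Consider any deterministic set of at least $cp^\beta$ entries, $\beta>0$, and any open interval meeting $(-\sqrt\beta,\sqrt\beta)$. With probability tending to one, uniformly in $\mathcal G$, some $\bar\xi_{ij}$ from the set lies in the interval.

To prove the claim, shrink the interval so that its closure lies in $(-\sqrt\beta,\sqrt\beta)$. Its probability $\pi_n$ under $\mathcal N(0,1/(2\log p))$ is at least $p^{-\beta+c'}$ for some $c'>0$. By Theorem 3(a), one entry lies in it with probability $\pi_n(1+o(1))$, and two distinct entries do so with probability $\pi_n^2(1+o(1))$. Chebyshev's inequality for the number of such entries proves the claim.

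**Part (a).** Put $\rho=rJ$, and choose $\beta\in(0,\alpha)$ with $|\sqrt\rho-\sqrt\beta|<\sqrt2$. Give each matching a prior weight proportional to $p^{(\beta-2)|\mathcal G|}$. The total weights of sizes $j+1$ and $j$ have ratio $p^{\beta-2}(k-j)^2/(j+1)$, which exceeds two when $j\le cp^\beta$. Hence $|\mathcal G|\ge cp^\beta/2$ with prior probability tending to one.

Deleting edge $(i,j)$ corresponds to $h=-(2r\log p/\sigma_p^2)^{1/2}e_j$. By Theorem 3(b) and a union bound, with probability tending to one, every such deletion changes the log-likelihood by at least
$$(-2\bar\xi_{ij}\sqrt{rJ_*}-rJ_*-2\epsilon)\log p.$$
It also multiplies the prior weight by $p^{2-\beta}$. By the claim, some edge has $\bar\xi_{ij}$ within $\epsilon$ of $-\sqrt\beta$. Deleting this edge multiplies the exact posterior probability by at least
$$p^{\,2-(\sqrt\rho-\sqrt\beta)^2-C\epsilon},$$
which exceeds one for small $\epsilon$.

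Thus the true graph is a posterior mode with probability tending to zero. Choosing a mode maximizes the prior average of the probability of exact recovery. This average therefore tends to zero for every estimator, which proves (a).

**Part (c).** Put $\rho=rJ_{d,M}$, and take a matching with $\lfloor p^\alpha\rfloor$ edges. By (3.3) and (S.8), the pseudo-posterior odds of $\{j\}$ against the empty set in row $i$ are
$$qn^{-1/2}p^{(\sqrt\rho+\bar\xi_{ij})^2+o(1)}\ \text{ if }(i,j)\in\mathcal G,\qquad qn^{-1/2}p^{\bar\xi_{ij}^2+o(1)}\ \text{ if }G_i=\emptyset.$$
Since $\sqrt\rho<\sqrt2+\sqrt\alpha$, the claim gives a true edge with $|\sqrt\rho+\bar\xi_{ij}|<\sqrt2-2c$, for some $c>0$. The empty rows contain order $p^2$ entries, so one of these has $\bar\xi_{i'j'}>\sqrt2-c$. Exchanging the two edges cancels $q$ and multiplies the pseudo-posterior probability by a positive power of $p$. Hence $\Pi_{d,M}\{\mathcal G(A)\}\to0$. ∎

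### S7. Proof of Theorem 2

For (a), apply Theorem 3 with $\epsilon=1/j$ and $K_1=j$, and let $j=j_n\to\infty$ slowly enough. Then, for every fixed $h\in\mathbb R^G$,
$$\ell_i(h)=h'\xi_{i,G}-\tfrac12Jh'\Gamma_0h+o_P(1),\qquad\xi_{i,G}\Rightarrow\mathcal N(0,J\Gamma_0).$$
The experiments are thus locally asymptotically normal with information $J\Gamma_0$. For such experiments, the local asymptotic minimax theorem bounds the risk below by the expected loss of a centered normal vector whose covariance is the inverse information (van der Vaart and Wellner (1996, Theorem 3.11.5)). This is (a).

For (b), use the proof of Theorem 1(b) for row $i$ alone. No term with $j\ge1$ arises, so the margin condition is not needed, and $\Pi_{d,M}(G_i=G)\to1$. Given this support, the pseudo-posterior is normal. By (S.8), its precision matrix is $n\{J_{d,M}\Gamma_0+o_P(1)\}$, and its mean satisfies
$$\sqrt n(\hat a_G-a_{i,G})=(J_{d,M}\Gamma_0)^{-1}\xi_{i,G}+o_P(1).$$
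Theorem 3(a), which was proved for every $d$ and $M$, gives $\xi_{i,G}\Rightarrow\mathcal N(0,J_{d,M}\Gamma_0)$. The assertions follow. ∎
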